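# Bivalent Minimization with Partially Separable Convex Envelopes: Verifiable Necessary and Sufficient Global Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a function $f$ on $\{-1,1\}^n$ whose convex envelope is a sum of convex functions, each depending on at most $r$ linear forms. Neither the summands nor the forms are given, and there may be exponentially many of them. We first show that, within this class, the global optimality of a point is determined by the values of $f$ within Hamming distance $2^{10r}$ of it. Then, for fixed $r$ and rational values, we derive a necessary and sufficient global optimality condition that can be checked in polynomial time, and we minimize $f$ in polynomial time from its values alone. Finally, we prove that a quadratic function belongs to the class with $r=1$ exactly when its matrix is, up to the diagonal, a positively weighted Gram matrix of a totally unimodular matrix. This structure can be recognized in polynomial time, also in the presence of totally unimodular equality constraints.

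**Key words:** Bivalent constraints, Global optimality conditions, Hidden convexity, Convex envelopes, Total unimodularity.

**AMS subject classification:** 90C09, 90C20, 90C26, 90C46

## 1 Introduction

This paper is concerned with the problem

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad x\in\{-1,1\}^n,
$$

and especially with its NP-hard quadratic case $(QP_b)$, in which $f(x)=x^TAx+2a^Tx$. Many tractable cases of $(P)$ are tractable because they can be restated exactly as convex problems. We ask whether such a restatement must be known, or whether its existence is enough to verify global optimality in polynomial time.

Beck and Teboulle [2] and Pinar [3] used convex duality to obtain verifiable sufficient conditions for quadratic problems. Li [1] gave a necessary and sufficient condition, and reduced it to an eigenvalue test when $A$ is a Z-matrix and $a\le0$. He asked which other structures make his condition verifiable in polynomial time.

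Several such structures are known. They include Z-matrices with an arbitrary linear term [4], their images under sign changes of the variables [5], and M-convex quadratic functions [7]. More generally, one can minimize $\sum_j g_j(u_j^Tx)$ over integer points when the $g_j$ are convex and the $u_j^T$ are the rows of a totally unimodular matrix [8,9]. In each case, the convex restatement is a sum of simple convex terms. For other results on convex envelopes and their decompositions, see [12,13].

However, the general algorithms take the terms as input. Methods for finding hidden terms have been designed for particular classes. The closest to our work is due to Hirai, Iwamasa, Murota and Živný [10], who recognize sums of two M-convex quadratic functions and allow variables with more than two values. Generic relaxations do not remove the difficulty. The linear relaxation of [11] needs terms that involve few *variables*. The Lasserre hierarchy needs a level linear in $n$ even for $(x_1+\dots+x_n)^2$ with $n$ odd [14].

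We say that $f$ has *order at most $r$* if its convex envelope is a sum of convex functions, each depending on at most $r$ real linear forms. We make three contributions.

1. For functions of order at most $r$, global optimality is determined by the values in a Hamming ball whose radius depends only on $r$ (Theorem 3.1 and Corollary 3.1). This holds although all better points may lie far outside the ball.
2. For fixed $r$, a rational-valued function of order at most $r$ can be tested for global optimality at a point, and minimized, in polynomial time from its values alone (Theorem 4.1). The order bound is an assumption of this algorithm and is not tested by it.
3. We determine all quadratic functions of order one and recognize them in polynomial time (Theorem 5.1). For this structure, also under totally unimodular equality constraints, we give an explicit necessary and sufficient condition of the same shape as the sufficient conditions in [1-3] (Theorem 5.2).

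Section 2 contains notation and the known facts that we use. Section 3 proves the characterization of global optimality, and Section 4 makes it algorithmic. Section 5 treats quadratic functions of order one. Section 6 lists some open questions.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, let $e$ be the vector of ones, and let $1_S$ be the indicator vector of $S\subseteq[n]$. We write $K=\mathbb R^n_+$ and $K^\circ=\operatorname{int}K$. For $R\subseteq[n]$, we regard $\mathbb R^R$ as the subspace of vectors supported in $R$, and put $K_R=K\cap\mathbb R^R$. For $\overline x\in\{-1,1\}^n$, let $\overline X=\operatorname{diag}\overline x$.

We use three standard results.

**Fact 2.1** ([19]). *A finite family of vectors positively spans $\mathbb R^s$ if and only if it spans $\mathbb R^s$ and has a linear dependence with all coefficients positive. Every such family has a positively spanning subfamily with at most $2s$ members.*

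A set of words *shatters* a set $I$ of positions if two distinct letters can be chosen at each position of $I$ so that all $2^{|I|}$ combinations occur as restrictions to $I$.

**Fact 2.2** ([20]; see [21, Lemma 29.4]). *A set of words of length $m\ge1$ over $q$ letters that shatters no set of more than $\nu$ positions has at most $(q^2m)^\nu$ elements.*

A matrix is *totally unimodular* (TU) if all its square submatrices have determinant $0$ or $\pm1$.

**Fact 2.3** ([22, Chapters 19 and 20]). *If $U$ is TU and $b,b'$ are integral, then $\{\xi\in[0,1]^n:b\le U\xi\le b'\}$ has integral vertices. Total unimodularity is preserved by pivoting and can be tested in polynomial time.*

The *convex envelope* of $f:\{-1,1\}^n\to\mathbb R$ is

$$
\hat f(x)=\min\Big\{\sum_y\lambda_yf(y):\ \sum_y\lambda_yy=x,\ \sum_y\lambda_y=1,\ \lambda\ge0\Big\},\qquad x\in[-1,1]^n .
$$

By conjugate duality, it is the only continuous convex function $F$ on the box such that $\min_{[-1,1]^n}(F+c^Tx)=\min_{\{-1,1\}^n}(f+c^Tx)$ for every $c$. Thus $\hat f$ is the convex restatement of $(P)$ that stays exact for every linear term.

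**Definition 2.1.** Let $r\ge1$. The function $f$ has *order at most $r$* if

$$
\hat f(x)=\sum_j g_j(U_jx)\qquad\text{for all }x\in[-1,1]^n, \tag{1}
$$

where the sum is finite, each $U_j$ is a real matrix with at most $r$ rows, and each $g_j$ is a real-valued convex function on $U_j[-1,1]^n$.

The order is unaffected by adding an affine function, by changing signs of variables, or by passing to the $0$-$1$ variables $\xi=(x+e)/2$.

Fix $\overline x\in\{-1,1\}^n$. For $\emptyset\ne S\subseteq[n]$, let $\Delta(S)=f(\overline x-2\overline X1_S)-f(\overline x)$ be the change caused by flipping the coordinates in $S$. Define

$$
\phi(v)=\min\Big\{\sum_S\lambda_S\Delta(S):\ \sum_S\lambda_S1_S=v,\ \lambda\ge0\Big\},\qquad v\in K. \tag{2}
$$

This function is sublinear, and $\overline x$ is a global minimizer if and only if $\phi\ge0$ on $K$. The restriction of $\phi$ to $K_R$ involves only the numbers $\Delta(S)$ with $S\subseteq R$.

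Call a function *elementary* if it has the form $\chi(v)=\max_{c\in C}c^Tv$, where $C$ is finite and its affine hull has dimension at most $r$. We write $C_p$ for the set of maximizers at a point $p$. Let $\mathcal E_r$ be the set of finite sums of elementary functions.

**Lemma 2.1.** *If $f$ has order at most $r$, then $\phi$ agrees on $K$ with a member of $\mathcal E_r$.*

*Proof.* The box is covered by finitely many full-dimensional polytopes on which $\hat f$ is affine. On each of them, every summand in (1) is both convex and concave. Hence the $j$th summand is a maximum of finitely many affine functions with gradients in the row space of $U_j$.

If $e^Tv\le1$, every $\lambda$ feasible in (2) has $\sum_S\lambda_S\le1$, so $\phi(v)=\hat f(\overline x-2\overline Xv)-f(\overline x)$. Keeping the affine pieces that are active at $\overline x$ proves the claim for small $v$. Homogeneity extends it to $K$. □

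Let $\chi$ be sublinear on $K$. A cone $Z\subseteq K$, not necessarily convex, is *$\chi$-saturated* if

$$
v',v''\in K,\quad v'+v''\in Z,\quad \chi(v'+v'')=\chi(v')+\chi(v'')\quad\Longrightarrow\quad v',v''\in Z .
$$

Each $K_R$ is saturated, and so are unions and intersections of saturated cones. Saturation of a subset of $K_R$ depends only on the values of $\chi$ on $K_R$. A cone that is saturated for one summand of a sum of sublinear functions is saturated for the sum. If $\chi$ is elementary, then

$$
Z_p=\{v\in K:\ \chi(v)=c^Tv\text{ for all }c\in C_p\} \tag{3}
$$

is a closed $\chi$-saturated cone.

**Lemma 2.2.** *Every point of a $\phi$-saturated cone $Z$ is a nonnegative combination of $0$-$1$ vectors in $Z$.*

*Proof.* Let $\lambda$ be optimal in (2) for $v\in Z$. Then

$$
\phi(v)=\sum_S\lambda_S\Delta(S)\ge\sum_S\lambda_S\phi(1_S)\ge\phi(v).
$$

By sublinearity, $\phi(v)=\phi(\lambda_S1_S)+\phi(v-\lambda_S1_S)$ for each $S$. Hence $1_S\in Z$ whenever $\lambda_S>0$. □

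## 3 Global Optimality Characterization

In this section we show that $\phi$ is determined by its values on faces $K_R$ of bounded dimension. We first bound the number of subspaces along which $\phi$ can bend. We then measure the bending in a way that can be read on those faces.

An *anchor* is a pair $(R_0,B_0)$ with the following properties: $|R_0|\le2r$; the matrix $B_0$ is in reduced row echelon form, has $s\in[r]$ rows, and has its columns indexed by $R_0$; these columns positively span $\mathbb R^s$; and $\ker B_0$ is spanned by $0$-$1$ vectors. For fixed $r$, there are $O(n^{2r})$ anchors.

Fix an anchor and a set $I\subseteq[n]\setminus R_0$. A *word on $I$* is a family $(b_i)_{i\in I}$ of vectors in $\mathbb R^s$. It defines the subspace

$$
L=\Big\{v\in\mathbb R^{R_0\cup I}:\ B_0v_{R_0}+\sum_{i\in I}b_iv_i=0\Big\}, \tag{4}
$$

and $L$ determines the word. By Fact 2.1, $L$ contains a vector that is positive on $R_0\cup I$.

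The word is *admissible* if $L\cap K_R$ is $\phi$-saturated whenever $R_0\subseteq R\subseteq R_0\cup I$ and $|R\setminus R_0|\le4$. Restrictions of admissible words are admissible. A *candidate* is a subspace defined by an admissible word on $[n]\setminus R_0$, for some anchor.

**Lemma 3.1.** *Let $\nu=3\cdot16^r/2$.*

(i) *Let $L$ be a subspace of codimension $s\in[r]$ that meets $K^\circ$. If $L\cap K_R$ is $\phi$-saturated whenever $|R|\le2r+4$, then $L$ is a candidate.*

(ii) *For a fixed anchor and $I\neq\emptyset$, there are at most $(16^r|I|)^\nu$ admissible words on $I$. Their letters belong to $\Sigma=\{-B_0y:y\in\{0,1\}^{R_0}\}$.*

*Proof.* (i) Write $L=\ker B$, where $B$ has $s$ independent rows. By Fact 2.1, there is a set $R_0$ of at most $2s$ columns that positively span $\mathbb R^s$. The cone $L\cap K_{R_0}$ contains a vector positive on $R_0$, so it spans $\ker B_{R_0}$. By Lemma 2.2, this kernel is spanned by $0$-$1$ vectors. After row operations, $(R_0,B_{R_0})$ is an anchor and the other columns of $B$ form an admissible word.

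(ii) For $i\in I$, the cone $L\cap K_{R_0\cup\{i\}}$ contains a vector with $v_i>0$. By Lemma 2.2 it contains a $0$-$1$ vector with $v_i=1$. Therefore $b_i\in\Sigma$, and $|\Sigma|\le4^r$.

Suppose that four positions, say $1,2,3,4$, are shattered using the same letters $\beta\ne\beta'$. Choose four admissible words that use only these letters there, with $\beta$ occurring exactly on

$$
\{1,2\},\qquad\{1,3\},\qquad\{2,3\},\qquad\{4\},
$$

respectively. Let $Z$ be the intersection of their subspaces with $K_{R_0\cup\{1,2,3,4\}}$. This cone is $\phi$-saturated. Subtracting the defining equations shows that every $v\in Z$ satisfies

$$
v_1+v_2=v_1+v_3=v_2+v_3=v_4 .
$$

Thus $(v_1,v_2,v_3,v_4)=t(1,1,1,2)$. The value $t=1$ occurs, since the columns of $B_0$ positively span $\mathbb R^s$. But no $0$-$1$ vector has $t>0$, contrary to Lemma 2.2.

Hence a shattered set has at most $3\binom{|\Sigma|}{2}\le\nu$ positions, and Fact 2.2 applies. □

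Next, let $\psi:\mathbb R^n\to\mathbb R$ be linear on each closed chamber of a finite family $\mathcal A$ of hyperplanes through the origin. We then say that $\mathcal A$ *carries* $\psi$. A *face* of $\mathcal A$ is a maximal set on which the defining linear forms have constant signs in $\{-,0,+\}$. The directional derivative $\psi_p$ of $\psi$ at $p$ is carried by the members of $\mathcal A$ that contain $p$, and $\psi(p+v)=\psi(p)+\psi_p(v)$ for small $v$.

Given directions $\eta_1,\dots,\eta_s$, put $V_t=\operatorname{span}\{\eta_1,\dots,\eta_t\}$ and define the *iterated jumps*

$$
J_1\psi(p)=\psi_p(\eta_1)+\psi_p(-\eta_1),\qquad
J_t\psi(p)=\lim_{\epsilon\downarrow0}\big[J_{t-1}\psi(p+\epsilon\eta_t)-J_{t-1}\psi(p-\epsilon\eta_t)\big].
$$

By induction, $J_t\psi$ is constant on each face of $\mathcal A$, so the limits exist. The number $J_t\psi(p)$ is linear in $\psi$ and depends only on the values of $\psi$ near $p$ in $p+V_t$. Moreover, $J_t\psi(p+v)=J_t\psi_p(v)$ for small $v$. Alternating sums of this kind go back to Hadwiger's functionals of polytopes (see [23]), and were used for piecewise linear functions in [24].

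**Lemma 3.2.** *Let $\mathcal A$ carry $\psi$.*

(i) *If $J_s\psi(p)\ne0$, then $\eta_1,\dots,\eta_s$ are independent, and $p$ lies on $s$ members of $\mathcal A$ whose intersection is a complement of $V_s$.*

(ii) *If $\eta_1,\dots,\eta_s$ are independent, then, for every $q\in\mathbb R^n$,*

$$
\sum_{y\in q+V_s}J_s\psi(y)=J_s\psi(0),
$$

*and only finitely many terms are nonzero.*

*Proof.* (i) We show by induction that $p$ lies on members of $\mathcal A$ with normals $u_1,\dots,u_s$ such that $u_i^T\eta_i\ne0$ and $u_i^T\eta_j=0$ for $i<j$. The matrix $(u_i^T\eta_j)$ is then nonsingular, which proves (i).

Since $J_s\psi(p)\ne0$, the points $p\pm\epsilon\eta_s$ lie in different faces for small $\epsilon>0$. This provides $u_s$. If $s>1$, then $J_{s-1}\psi$ is nonzero on one of these two faces. Induction gives $s-1$ hyperplanes containing that face, and they contain both $p$ and $\eta_s$.

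(ii) Finiteness follows from (i), which also shows that only $y=0$ can contribute when $q=0$. It remains to prove that the sum does not depend on $q$.

For $s=1$, the sum is the total change of slope along a line. This equals $\psi(\eta_1)+\psi(-\eta_1)$.

Let $s>1$. Along a line $y+\mathbb R\eta_s$, the function $J_{s-1}\psi$ is a step function. The sum of $J_s\psi$ over the line therefore telescopes to the difference of its values at the two ends. For large $T$,

$$
J_{s-1}\psi(y\pm T\eta_s)=J_{s-1}\psi(\pm\eta_s+y/T)=J_{s-1}\psi_{\pm\eta_s}(y).
$$

Summing over $y\in q+V_{s-1}$ gives

$$
\sum_{y\in q+V_s}J_s\psi(y)=\sum_{y\in q+V_{s-1}}\big[J_{s-1}\psi_{\eta_s}(y)-J_{s-1}\psi_{-\eta_s}(y)\big].
$$

By induction, the right side is independent of $q$. □

The two lemmas lead to the main structural result. From now on, $\rho=2^{10r}$.

**Theorem 3.1.** *Let $f$ have order at most $r$, let $\overline x\in\{-1,1\}^n$, and define $\phi$ by (2). Suppose that a sum of elementary functions*

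$$
\phi'(v)=\sum_j\max_{c\in C^j}c^Tv
$$

*agrees with $\phi$ on $K_R$ whenever $|R|\le\rho$. Then $\phi'=\phi$ on $K$. Consequently, the following statements are equivalent:*

(i) *$\overline x$ is a global minimizer of $(P)$;*

(ii) *there exist $c_j\in\operatorname{conv}C^j$ such that $\sum_jc_j\ge0$.*

*Proof.* Extend $\phi$ to $\mathbb R^n$ by a representation from Lemma 2.1, and let $\psi=\phi-\phi'$. Let $\mathcal A$ consist of the hyperplanes $(c-c')^\perp$, where $c\ne c'$ belong to the same elementary summand of $\phi$ or $\phi'$. This family carries $\psi$. The normals arising from one summand span a space of dimension at most $r$. Applying Lemma 3.2(i) to each summand shows that $J_s\psi=0$ for $s>r$.

If $J_1\psi$ vanishes on $K^\circ$ for every direction, then $\psi$ is linear on $K$. As it vanishes at the unit vectors, it is zero on $K$.

Suppose instead that some jump is nonzero. Let $s\le r$ be the largest integer such that $J_s\psi$ is nonzero somewhere in $K^\circ$ for some directions, and fix such directions. We derive a contradiction in four steps.

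*Step 1: the highest jumps assign weights to subspaces.* Let $\mathcal L$ be the set of intersections of $s$ members of $\mathcal A$ that are complements of $V_s$. Call $p\in L$ *generic* if every member of $\mathcal A$ through $p$ contains $L$.

Let $L\in\mathcal L$, and let $p,p'$ be generic points of $L\cap K^\circ$. With $\eta_{s+1}=p'-p$, maximality of $s$ gives $J_{s+1}\psi=0$ on $[p,p']$. Hence $J_s\psi$ is constant on this segment outside a finite set. It is also constant near each endpoint, by genericity. So $J_s\psi$ takes one value $\mu(L)$ at all generic points of $L\cap K^\circ$.

We claim that, if $p\in K$ is positive on the supports of $\eta_1,\dots,\eta_s$, then every $L\in\mathcal L$ through $p$ meets $K^\circ$, and

$$
J_s\psi(p)=\sum_{L\in\mathcal L,\ p\in L}\mu(L). \tag{5}
$$

Choose $q\in K^\circ$ so that, for each $L\in\mathcal L$, the point $y_L$ of $L\cap(q+V_s)$ is generic. This excludes only finitely many hyperplanes, and it makes the points $y_L$ distinct. Lemma 3.2, applied to $\psi_p$, gives

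$$
J_s\psi(p)=J_s\psi_p(0)=\sum_{L\ni p}J_s\psi_p(y_L)=\sum_{L\ni p}J_s\psi(p+\epsilon y_L)
$$

for small $\epsilon>0$. Each $p+\epsilon y_L$ is generic in $L$. It is also positive, because $y_L$ agrees with $q$ outside the supports of the directions. This proves (5). In particular, $\mu(L^*)\ne0$ for some $L^*$.

*Step 2: if $\mu(L)\ne0$, then $L\cap K_R$ is $\phi$-saturated for $|R|\le\rho$.* Let $p$ be a generic point of $L\cap K^\circ$. Some elementary summand $\chi$ of $\phi$ or $\phi'$ has $J_s\chi_p(0)=J_s\chi(p)\ne0$. The function $\chi_p$ is carried by the hyperplanes $(c-c')^\perp$ with distinct $c,c'\in C_p$. They all contain $p$, and hence $L$. By Lemma 3.2(i), their intersection has codimension at least $s$, so it equals $L$. Thus the cone (3) satisfies $p\in Z_p\subseteq L$.

There are finitely many such cones, they are closed, and the generic positive points are dense in $L\cap K$. Hence $L\cap K$ is their union. Each of them is $\phi$-saturated or $\phi'$-saturated. These two notions coincide for subsets of $K_R$, which proves the assertion.

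*Step 3: the weights have vanishing marginals.* By Step 2 and Lemma 3.1(i), $L^*$ is a candidate for an anchor $(R_0,B_0)$. Since $L^*+\mathbb R^{R_0}=\mathbb R^n$, we can add a vector of $L^*$ to each $\eta_t$ so that $\eta_t\in\mathbb R^{R_0}$.

This does not change $J_s\psi(p)$ at a generic point $p$ of $L^*$. Indeed, $\psi_p$ is carried by hyperplanes containing $L^*$, so up to a linear function it is invariant under translation along $L^*$. Steps 1 and 2 apply equally to the new directions. We now use $\mathcal L$ and $\mu$ for these directions, and still have $\mu(L^*)\neq0$.

Regard $\mu$ as a finitely supported function on the words on $[n]\setminus R_0$, with value zero at words whose subspace is not in $\mathcal L$. It is nonzero, and by Step 2 its support consists of admissible words. For a word $b$ on $I$, let $\mu_I(b)$ be the sum of $\mu$ over all extensions of $b$. We claim that

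$$
\mu_I=0\qquad\text{whenever } |I|\le2^{9r}. \tag{6}
$$

Put $R=R_0\cup I$, so that $|R|\le\rho$, and let $L_b\subseteq\mathbb R^R$ be the subspace (4) defined by $b$. Choose $p\in L_b$, positive on $R$, that lies in no member of $\mathcal L$ other than those containing $L_b$.

Each $L\in\mathcal L$ is a complement of $V_s\subseteq\mathbb R^R$, so $L\cap\mathbb R^R$ has codimension $s$ in $\mathbb R^R$. Hence $p\in L$ if and only if $L\cap\mathbb R^R=L_b$, that is, if and only if $L$ is defined by an extension of $b$. By (5), $\mu_I(b)=J_s\psi(p)$. This number is zero, since $\psi$ vanishes on $K_R$, which contains a neighborhood of $p$ in $p+V_s$.

*Step 4: counting.* We use an argument from the theory of null designs [25]. Let $I$ be minimal with $\mu_I\ne0$, and put $m=|I|$. By (6), $m>2^{9r}$.

For every $i\in I$ we have $\mu_{I\setminus\{i\}}=0$. So each word in the support of $\mu_I$ has a companion in the support that differs from it exactly at $i$. A nonempty set of words with this property has at least $2^m$ elements: the last letter splits it into at least two classes, and induction applies to each class.

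Lemma 3.1(ii) now gives $2^m\le(16^rm)^\nu$, that is, $m/(4r+\log_2m)\le\nu$. The left side increases with $m$, and at $m=2^{9r}$ it equals $2^{9r}/(13r)>\nu$. This contradiction shows that $\phi'=\phi$ on $K$.

Finally, (i) holds if and only if $\phi'\ge0$ on the unit simplex. By the minimax theorem, this is equivalent to (ii). □

**Corollary 3.1.** *Suppose that $f$ and $f'$ have order at most $r$ and agree at all points within Hamming distance $\rho$ of $\overline x$. Then $\overline x$ is a global minimizer of $f$ if and only if it is a global minimizer of $f'$.*

*Proof.* The two functions defined by (2) agree on $K_R$ for $|R|\le\rho$. Apply Lemma 2.1 and Theorem 3.1. □

**Example 3.1.** The corollary does not say that a minimizer over the ball is a global minimizer. In $0$-$1$ variables, consider

$$
f(\xi)=n\sum_{i<n}|\xi_i-\xi_{i+1}|-e^T\xi .
$$

It has order one by Example 4.1(b) below. The only point better than $0$ is $e$, at distance $n$.

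The radius must also grow with $r$. The functions $0$ and $-\xi_1\cdots\xi_r$ have order at most $r$ and agree within distance $r-1$ of the origin, but the origin minimizes only the first.

## 4 Polynomial-Time Verification

We now construct the function $\phi'$ of Theorem 3.1 by linear programming. The first task is to list the linear forms that may occur in it.

Let $\chi(v)=\max_{c\in C}c^Tv$ be an elementary summand of $\phi$. Without changing $\chi$ on $K$, we may assume that each $c\in C$ is the unique maximizer at some point of $K^\circ$. Call distinct $c,c'$ *adjacent* if $C_p=\{c,c'\}$ for some $p\in K^\circ$. Along a segment in general position in $K^\circ$, the maximizer changes only between adjacent elements. In particular, the adjacency graph is connected.

**Lemma 4.1.** *There is an integer $N$, depending only on $r$, with the following property. If $c,c'$ are adjacent, then $c-c'$ is a multiple of a vector in $\{-N,\dots,N\}^n$ that is orthogonal to a candidate.*

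*Proof.* Put $u=c-c'$. Among the points $p\in K^\circ$ with $c,c'\in C_p$, choose one for which $C_p$ is maximal. Let $L$ be the subspace on which all the forms in $C_p$ agree. Its codimension lies in $[r]$.

We have $Z_p=L\cap K$. Otherwise, moving from $p$ toward a point of $(L\cap K^\circ)\setminus Z_p$ would produce a positive point with a larger set of maximizers. So $L\cap K$ is $\phi$-saturated, and $L$ is a candidate by Lemma 3.1(i). Clearly $u\perp L$.

To bound the entries, now choose $p\in K^\circ$ with $C_p=\{c,c'\}$. Let the $s\le r$ rows of $B$ form a basis of the span of $C-C$. The set $C_v$ depends only on $Bv$. The columns of $B$, together with $-Bp$, positively span $\mathbb R^s$. By Fact 2.1, this remains true for a set $R_0$ of at most $2r$ columns, together with $-Bp$.

Hence, for every $R\supseteq R_0$, there is a $p'\in K_R$, positive on $R$, with $Bp'=Bp$. Taking $R=R_0$ shows that $B_{R_0}$ has rank $s$. Thus $u_l\ne0$ for some $l\in R_0$.

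Near $p'$, the saturated cone $Z_p\cap K_R$ coincides with the hyperplane $u^\perp\cap\mathbb R^R$ of $\mathbb R^R$. By Lemma 2.2, this hyperplane is spanned by $0$-$1$ vectors. Take $R=R_0\cup\{i\}$. Cramer's rule shows that $u_i/u_l$ is, up to sign, a ratio of determinants of $0$-$1$ matrices of size at most $2r$. These ratios form a finite set that depends only on $r$. Clearing denominators gives $N$. □

Below, $f$ is accessed through an oracle returning its values, which are rational numbers of encoding length at most $\beta$. Polynomial time means time polynomial in $n$ and $\beta$, with a degree that depends on $r$.

**Theorem 4.1.** *Fix $r$. For every $f$ of order at most $r$, the following tasks can be carried out in deterministic polynomial time, without knowledge of the representation (1).*

(i) *Given $\overline x$, compute sets $C^j$ as in Theorem 3.1 and decide whether $\overline x$ is a global minimizer. Only values within Hamming distance $\rho$ of $\overline x$ are used.*

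(ii) *Find a global minimizer of $(P)$.*

*Proof.* (i) For each anchor, we list the admissible words by adding one position at a time and trying every letter of $\Sigma$. Lemma 3.1(ii) bounds each list by a polynomial. Every saturation test is a statement about linear inequalities with a bounded number of variables and constraints, so elimination decides it in polynomial time. We thus obtain all candidates.

Let $\mathcal U$ be the set of nonzero vectors in $\{-N,\dots,N\}^n$ that are orthogonal to some candidate. A subspace of dimension at most $r$ contains at most $(2N+1)^r$ such vectors. Hence $\mathcal U$ can be listed in polynomial time.

Consider each matrix $U$ formed by at most $r$ independent rows from $\mathcal U$. The hyperplanes $u^\perp$, with $u\in\mathcal U$ in the row space of $U$, cut $K$ into a bounded number of full-dimensional closed cones $P$. Since $U$ has a bounded number of distinct columns, each image $UP$ has a bounded number of generators, which we compute.

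Introduce an unknown vector $\gamma_{U,P}$ for each pair $(U,P)$, and an unknown $c_0\in\mathbb R^n$. Impose

$$
(\gamma_{U,P}-\gamma_{U,P'})^Ty\ge0\qquad\text{for all }U,P,P'\text{ and all generators }y\text{ of }UP, \tag{7}
$$

and put

$$
\phi'(v)=c_0^Tv+\sum_U\max_P\gamma_{U,P}^TUv. \tag{8}
$$

Then $\phi'\in\mathcal E_r$. By (7), each maximum is attained at a cone $P$ containing $v$. So, for fixed $v\in K$, the value $\phi'(v)$ is linear in the unknowns.

The function $\phi$ itself has this form. Given an elementary summand $\chi$, use Lemma 4.1 to choose $U$ whose rows span the differences of adjacent elements of $C$. By connectivity, all of $C-C$ lies in the row space of $U$. The maximizer does not change in the interior of any $P$. Thus $\chi$ is a linear function plus a term of (8) satisfying (7). Terms with the same $U$ can be added together.

Finally, for each $R$ with $|R|\le\rho$, cut $K_R$ by all hyperplanes with normals in $\{-N,\dots,N\}^R$. Require $\phi'(v)=\phi(v)$ for a generator $v$ of each extreme ray of the resulting cones. The right sides are computed from (2), using only sets $S\subseteq R$. Both functions are linear on each of these cones, so the equations force $\phi'=\phi$ on $K_R$.

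Together with (7), this is a feasible linear system of polynomial size. By Theorem 3.1, any solution represents $\phi$ on all of $K$. Condition (ii) of that theorem is then another linear feasibility problem.

(ii) We use the familiar passage from augmentation to optimization (cf. [26]). By (2), the minimum of $\phi$ over the unit simplex is

$$
\sigma=\min_{S\ne\emptyset}\Delta(S)/|S|.
$$

The set of minimizers is the convex hull of the points $1_S/|S|$ for which $S$ attains $\sigma$. Using (8), we find its lexicographically smallest point by linear programming, and thus obtain such a set $S$.

If $\sigma\ge0$, we stop. Otherwise we flip $S$. With $f^*$ the optimal value,

$$
\Delta(S)=\sigma|S|\le\sigma\le\big(f^*-f(\overline x)\big)/n .
$$

Each step therefore multiplies the optimality gap by at most $1-1/n$. The initial gap is at most $2^{\beta+1}$, and a positive gap is at least $2^{-2\beta}$. The method stops after $O(n\beta)$ steps. □

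For $(QP_b)$, one has $\Delta(S)=v^TMv$, where $v=-2\overline X1_S$ and $M=A-\operatorname{diag}(\overline XA\overline x+\overline Xa)$. The condition of [1, Theorem 3.1] states that all these numbers are nonnegative. Since the order does not depend on $a$, we obtain the following answer to the question in [1].

**Corollary 4.1.** *Fix $r$. If $A$ is rational and $x^TAx$ has order at most $r$, then, for every rational $a$ and every feasible $\overline x$, the necessary and sufficient condition of [1] for $(QP_b)$ can be verified in polynomial time.*

**Example 4.1.** We use $0$-$1$ variables. A convex extension $F$ of $f$ is its envelope if every $\xi\in[0,1]^n$ is the mean of a random vertex whose expected value under $f$ is $F(\xi)$.

(a) A sum of submodular functions of at most $r$ variables each has order at most $r$, because envelopes of submodular functions add [6].

(b) Let $f(\xi)=\sum_jg_j(u_j^T\xi)$, where the $g_j$ are convex and the rows $u_j^T$ form a TU matrix $U$. Replace each $g_j$ by its linear interpolation between integers. The resulting sum is affine on the polytopes $\{\xi\in[0,1]^n:b\le U\xi\le b+e\}$ with $b$ integral. By Fact 2.3, $f$ has order one.

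(c) Partition $[n]$ into clusters, and let $t_i$ be the sum of the variables in cluster $i$. Let $Q$ be symmetric and diagonally dominant with nonnegative diagonal, and suppose that every block of its graph has at most $r$ vertices. Then $t^TQt$ has order at most $r$, whatever the signs of the off-diagonal entries.

Indeed, split the form into diagonally dominant forms, one for each block. For each of them, taking the envelope on every unit lattice cube gives a convex function [27]. The corresponding random roundings of $t$ have prescribed one-dimensional marginals, so they can be glued at the cut vertices. By Fact 2.3, they can then be realized within each cluster.

(d) Let $f\ge0$ vanish at all vertices with an even number of ones. The description of the parity polytope [28] shows that the envelope is $\sum_yf(y)\max\{0,1-\|\xi-y\|_1\}$. Each $\|\xi-y\|_1$ is affine on the cube, so $f$ has order one. This family has $2^{n-1}$ free parameters. Thus the whole representation (1) cannot in general be recovered in polynomial time.

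## 5 Quadratic Classes with Simple Global Optimality Conditions

For quadratic functions of order one, the preceding construction can be replaced by an elementary one. Call a symmetric matrix $A$ *TU-decomposable* if

$$
A=U^T\operatorname{diag}(w)\,U+\operatorname{diag}\delta,\qquad U\text{ is TU},\quad w>0,\quad\delta\in\mathbb R^n. \tag{9}
$$

We may assume that every row of $U$ has at least two nonzero entries, and that no two rows agree up to sign.

Positively weighted Gram matrices of TU matrices arise in the theory of lattice dicings [17], and the representation (10) below is a split decomposition in the sense of [15,16]. The following procedure is a signed relative of the additive clustering method of Bandelt and Dress [18].

**Procedure.** While $A$ is not diagonal, choose a nonzero off-diagonal entry $A_{ij}$ of least absolute value. Put $u_i=1$ and $u_j=\operatorname{sgn}A_{ij}$. For $l\ne i,j$, put

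$$
u_l=\begin{cases}\operatorname{sgn}A_{il}&\text{if }A_{ij}A_{il}A_{jl}>0,\\ 0&\text{otherwise.}\end{cases}
$$

Record the row $u^T$ with weight $|A_{ij}|$, and replace $A$ by $A-|A_{ij}|uu^T$.

**Theorem 5.1.** *For a symmetric matrix $A$, the following statements are equivalent:*

(i) *$x^TAx$ has order one;*

(ii) *$A$ is TU-decomposable;*

(iii) *the procedure stops within $\binom n2$ steps, and the recorded rows form a TU matrix.*

*In this case, the procedure returns the rows and weights of (9), up to order and signs of the rows. For rational $A$, these statements can be tested in polynomial time.*

*Proof.* The implication (iii) ⇒ (ii) is immediate, and (ii) ⇒ (i) follows from Example 4.1(b).

[(i) ⇒ (ii)] Let $F$ be the envelope of $\xi^TA\xi$ on $\{0,1\}^n$. As in Lemma 2.1, its summands are piecewise linear. Hence

$$
F(\xi)=\text{an affine function}+\sum_hw_h|u_h^T\xi-k_h|,\qquad w_h>0, \tag{10}
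$$

where $h$ runs over distinct hyperplanes that meet the open cube. We first observe:

(∗) *The intersection of a face of the cube with any collection of these hyperplanes has only $0$-$1$ vertices.*

Indeed, write a point of the intersection as a convex combination of vertices that attains $F$. Jensen's inequality is then an equality for every term of (10). So all vertices used lie in the face and in the chosen hyperplanes.

Each $h$ thus contains a vertex, which we may reflect to the origin. Its normal has entries of both signs. If $u_i>0>u_j$, then (∗), applied to the square on the coordinates $i,j$, gives $u_i=-u_j$. After scaling, we may therefore assume that $u_h\in\{0,\pm1\}^n$ and $k_h\in\mathbb Z$.

Let $i\ne j$ belong to the support $S$ of $u_h$. After reflections, $h$ has the equation $1_S^T\xi=k$ with $1\le k\le|S|-1$. Setting exactly $k-1$ other coordinates of $S$ to one shows that $h$ cuts some square on the coordinates $i,j$ along a diagonal. By (∗), every term of (10) that is not affine on this square bends along the same diagonal. The mixed second difference of $F$ on the square is $2A_{ij}$. Thus

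$$
(u_h)_i(u_h)_j=\operatorname{sgn}A_{ij},
$$

a relation that is invariant under reflections. In particular, $u_h$ is determined up to sign by its support.

Let $S$ be a support that occurs in (10), and reflect so that its normal is $1_S$. For $T\subseteq S$, let $w(T,k)$ be the coefficient of $|1_T^T\xi-k|$, taken as zero if this term is absent. Fix $i\in S$, put $T=S\setminus\{i\}$, and let $1\le k\le|S|-2$.

Since the objective is quadratic, the restrictions of $F$ to the facets $\xi_i=0$ and $\xi_i=1$ differ by an affine function. Comparing their coefficients of $|1_T^T\xi-k|$ gives

$$
w(T,k)+w(S,k)=w(T,k)+w(S,k+1).
$$

So $w(S,k)$ has one positive value $w_S$ for all $1\le k\le|S|-1$.

On the integers $0,\dots,|S|$, the function $\sum_{k=1}^{|S|-1}|t-k|$ differs from $t^2$ by an affine function. Let $u_S$ be the normal with support $S$ in the original coordinates. It follows that $\xi^TA\xi-\sum_Sw_S(u_S^T\xi)^2$ is affine on $\{0,1\}^n$. This is the identity in (9).

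To see that $U$ is TU, let $B$ be a nonsingular square submatrix and $b$ an integral vector. Let $\xi$ be the fractional part of $B^{-1}b$, extended by zeros. For each row $u^T$ of $U$ used by $B$, the number $u^T\xi$ is an integer. The hyperplane through $\xi$ with normal $u$ therefore either occurs in (10) or meets the cube in a face. So $\{\xi\}$ is an intersection as in (∗), and $\xi=0$. Hence $B^{-1}$ is integral, and $\det B=\pm1$.

[(ii) ⇒ (iii)] The $2\times2$ minors of $U$ show that $u_iu_j$ has the same sign for all rows whose support contains $i$ and $j$. Thus the rows have distinct supports, and $|A_{ij}|$ is the total weight of the rows whose support contains $i$ and $j$.

If $A_{ij}A_{il}A_{jl}>0$, then no three supports meet $\{i,j,l\}$ in $\{i,j\}$, $\{i,l\}$ and $\{j,l\}$. Such rows would give a minor equal to $\pm2$.

Let $A_{ij}$ be the entry chosen by the procedure. Suppose that two supports contain $i$ and $j$, and take $l$ in exactly one of them. Then $A_{ij}A_{il}A_{jl}>0$, and some support meets $\{i,j,l\}$ in $\{i,j\}$. By symmetry, we may assume that none meets it in $\{i,l\}$. But then $0<|A_{il}|<|A_{ij}|$, contrary to the choice of $A_{ij}$.

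So exactly one support $S$ contains $i$ and $j$, and its weight is $|A_{ij}|$. If $l\in S\setminus\{i,j\}$, the triple product is positive. If $l\notin S$, a positive product would give the three excluded supports. The procedure therefore removes precisely this row. The entry $A_{ij}$ becomes zero, and off-diagonal zeros remain zero. Induction proves (iii).

The final assertion follows from Fact 2.3. □

We now add linear equality constraints, and consider

$$
(QP_l)\qquad\min\ x^TAx+2a^Tx\quad\text{s.t.}\quad Hx=d,\quad x\in\{-1,1\}^n,
$$

where $H$ is TU and may have no rows. After pivoting, removing redundant rows and reordering the variables, we may assume that $H=(I\ \ H')$. As in [1, Corollary 5.1], we impose structure on $A$ only over $\ker H$. Call $A$ *TU-decomposable over $\ker H$* if

$$
v^TAv=\sum_jw_j(u_j^Tv)^2+\sum_i\delta_iv_i^2\qquad\text{for all }v\in\ker H, \tag{11}
$$

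where $w>0$ and the matrix $U$ with rows $u_j^T$, stacked below $H$, gives a TU matrix.

**Theorem 5.2.** *For $(QP_l)$, let the data be rational and let $H=(I\ \ H')$ be TU. One can decide in polynomial time whether $A$ is TU-decomposable over $\ker H$, and find $U,w,\delta$ if it is. In that case, $(QP_l)$ is solvable in polynomial time, and a feasible point $\overline x$ is a global minimizer if and only if there exist $y,z$ such that*

$$
\overline X\big(A\overline x+a+H^Tz+U^Ty\big)\le\delta,\qquad -w\le y\le w. \tag{12}
$$

*Proof.* The columns of $T=\begin{pmatrix}-H'\\ I\end{pmatrix}$ form a basis of $\ker H$. Pivoting on the identity block of $H$, we may take $U=(0\ \ V)$ in (11). The requirement becomes

$$
T^TAT=V^T\operatorname{diag}(w)V+T^T\operatorname{diag}(\delta)T,\qquad\begin{pmatrix}H'\\V\end{pmatrix}\text{ is TU}. \tag{13}
$$

For fixed $V$, this is a system of at most $n^2$ linear equations in $w\ge0$ and $\delta$, with coefficients in $\{0,\pm1\}$. Rows of weight zero can be discarded. If the system is solvable, Cramer's rule gives a solution with

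$$
\|\delta\|_\infty<\tau:=1+(n^2)!\sum_{i,j}|A_{ij}|.
$$

Then $T^T(A+\tau I)T$ has a decomposition (9) made from the rows of $V$ and $H'$.

Apply the procedure to $T^T(A+\tau I)T$ for at most $\binom n2$ steps. Accept if it stops and its rows, together with $H'$, form a TU matrix. By Theorem 5.1, this test accepts whenever (13) is solvable. Conversely, an accepted output gives a solution of (13), because $T$ contains an identity block.

Next, the feasible points are $x=\overline x-2\overline Xv$ with $v\in\{0,1\}^n$ and $H\overline Xv=0$. Put $c=\delta-\overline X(A\overline x+a)$. By (11),

$$
\tfrac14\big(f(x)-f(\overline x)\big)=c^Tv+\sum_jw_j(u_j^T\overline Xv)^2\ \ge\ c^Tv+\sum_jw_j|u_j^T\overline Xv|=:\ell(v). \tag{14}
$$

By linear programming duality, (12) is solvable if and only if $\ell\ge0$ on the cone $\{v\ge0:H\overline Xv=0\}$. So (12) is sufficient.

Suppose that $\ell$ is negative somewhere on this cone. By homogeneity, it is negative somewhere on a polytope

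$$
\{v\in[0,1]^n:\ H\overline Xv=0,\ 0\le\epsilon_ju_j^T\overline Xv\le1\text{ for all }j\},
$$

where $\epsilon_j=\pm1$. On this polytope $\ell$ is linear, so it is negative at a vertex. The vertex is integral by Fact 2.3, and (14) holds there with equality. Hence $\overline x$ is not a global minimizer.

Finally, on the feasible set, $f$ equals $4\sum_jw_j(u_j^T\xi)^2$ plus a computable affine function of $\xi$. The constraint is $H\xi=(d+He)/2$, which is infeasible unless the right side is integral. Replace each square by its linear interpolation between integers, and solve the resulting linear program over the cube. If it is feasible, an optimal solution lies in an integral polytope on which the objective is affine, as in Example 4.1(b). An optimal vertex of this polytope solves $(QP_l)$. □

The sufficient condition of [2,3] is (12) with $y=0$ and $\delta=\lambda_{\min}(A)e$. For the present class, the recovered vector $\delta$ and the bounded multipliers $y$ make the condition necessary as well.

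The class (9) contains every Z-matrix, with $U$ the incidence matrix of a directed graph. It also contains the forms built from two laminar families of sets.

Another example is repulsion on a line. Let $A_{ij}=g(p_j-p_i)$ for $i<j$, where $p_1<\dots<p_n$ and $g$ is nonnegative, nonincreasing and convex. The rows of $U$ are indicators of intervals $[i,j]$ with $i<j$, and their weights are

$$
A_{ij}-A_{i-1,j}-A_{i,j+1}+A_{i-1,j+1}\ge0,
$$

where entries with an index outside $[n]$ are zero. The same procedure finds each of these structures, even after the variables have been permuted and their signs changed.

**Example 5.1.** Consider $(QP_b)$ with $a=0$ and

$$
A=\begin{pmatrix}0&1&1&-3\\1&0&3&2\\1&3&0&2\\-3&2&2&0\end{pmatrix}.
$$

Since $A_{12}A_{13}A_{23}>0$, no change of signs turns $A$ into a Z-matrix. The procedure returns the TU matrix and weights

$$
U=\begin{pmatrix}1&1&1&0\\0&1&1&1\\1&0&0&-1\end{pmatrix},\qquad w=(1,2,3)^T,
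$$

with $\delta=-(4,3,3,5)^T$. At $\overline x=(1,1,-1,1)^T$ we have $A\overline x=(-3,0,6,-3)^T$. The vector $y=(-1,-2,0)^T$ gives $\overline X(A\overline x+U^Ty)=\delta$, so $\overline x$ is a global minimizer by Theorem 5.2.

The eigenvalue test of [1] fails here. The matrix $A-\operatorname{diag}(\overline XA\overline x)$ has a zero in position $(2,2)$ and a nonzero second row, so it is not positive semidefinite.

## 6 Conclusion

We have shown that, for fixed $r$, the existence of a convex envelope of the form (1) is enough to verify global optimality and to solve a bivalent problem in polynomial time. For quadratic functions and $r=1$, we have identified the class exactly and given a recognition procedure and an explicit optimality condition.

Three questions remain open. First, we have not shown how to recognize quadratic functions of order at most $r$ when $r\ge2$. Second, the best radius in Corollary 3.1 lies between $r$ and $2^{10r}$. Our bound makes the general algorithm impractical, and a much smaller one would be useful. Third, it would be interesting to extend Theorem 4.1 to problems with quadratic equality constraints, assuming the structure only on the convex hull of the feasible set.
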